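# Translation-Invariant Pooling in Deep Convolutional Neural Networks: The Exact Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many features a convolutional network must keep in order to forget the location of a pattern and nothing else. For patterns of length $p\ge3$ in a zero-padded input, the answer is exactly $p+2$. Every continuous translation-invariant extractor with at most $p+1$ features confuses two patterns of amplitude at most one that differ by at least $1/7$ under every alignment. Conversely, an explicit bias-free ReLU convolutional network with global pooling and $p+2$ outputs is bi-Lipschitz modulo translation. General results gave only the range from $p$ to $2p+1$. For nonnegative patterns the answer is $p$ when $p$ is even and $p+1$ when $p$ is odd. For images with $N$ entries it is $N+2$ or $N+3$.

**Index Terms.** Deep convolutional neural network, zero-padding, pooling, translation-invariance, topological degree, learning theory.

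## 1 Introduction

Many learning schemes first extract features and then fit a function of them. When the label does not depend on where a pattern occurs, the first step should remove the location. If the same features are to serve every such task, it should remove nothing else. Their number is then the input dimension of the second step, and one would like it to be small.

Han, Liu, Lin and Zhou [1] studied feature extraction by deep convolutional neural networks with zero-padding (eDCNNs), building on [2]–[4]. Their translated inputs consist of $p$ consecutive entries surrounded by zeros. They showed that zero-padded convolution commutes with translation of these inputs, and that a *location-based pooling* turns this into invariance. The pooling offset, however, is moved together with the pattern, so the location has to be supplied to the network.

With the location supplied, $p$ features suffice, namely the entries of the pattern. Without it, the obvious substitute is to align the input at its first nonzero entry. This is discontinuous: as $\eta\to0$, the pattern $(\eta,1,0)$ tends to $(0,1,0)$, which is aligned as $(1,0,0)$. No network can implement such a rule. We are thus led to three problems.

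⋄ (P1): How many features must pooling keep when the location is not supplied?

⋄ (P2): Can a zero-padded convolutional network attain this number stably?

⋄ (P3): How does the number depend on the type of data, and what does it mean for learning?

Our contributions are as follows.

• **Methodology.** We fold the input onto a cycle and undo its rotation by two truncations gated by the centroid. This gives an eDCNN with global pooling and $p+2$ outputs that loses only the location. Its weights are explicit and independent of the input length.

• **Theory.** We prove that $p+1$ features never suffice, for any continuous extractor. The failure has a size independent of $p$ and persists under approximate invariance. We also determine the exact number for nonnegative and for multi-channel signals, and determine it up to one for images.

• **Guidance for applications.** One fixed extractor with $p+2$ outputs supports consistent learning of every translation-invariant regression function. With fewer outputs, some Lipschitz target has excess risk bounded below by an absolute constant.

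The paper is organized as follows. Section 2 fixes the setting and reviews earlier work. Section 3 answers (P1), Section 4 answers (P2), and Sections 5 and 6 treat (P3). Section 7 concludes. All proofs are given in the Appendix.

## 2 Deep Convolutional Neural Networks and Invariant Features

Write $\sigma(t)=\max\{t,0\}$, $\Lambda(t)=\sigma(1-|t|)$ and $\pi_Mt=\min\{M,|t|\}\operatorname{sgn}(t)$, all applied entrywise to vectors.

We regard a zero-padded input as a sequence on $\mathbb Z$. Let $e_i$ be the unit impulse at $i$, and let $(Tx)_i=x_{i-1}$ be the translation operator. A *window* is a set of $p$ consecutive integers. Denote by $\mathcal X_p$ the set of sequences supported in some window. For $d\ge p$, the subset $\mathcal X_{p,d}\subset\mathbb R^d$ of those supported in $\{1,\dots,d\}$ is the input model of [1]. The distances modulo translation are

$$D_q(x,x')=\min_{j\in\mathbb Z}\|x-T^jx'\|_q,\qquad q\in\{1,\infty\}.$$

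**Definition 1.** An *extractor* with $n$ features is a map $\Phi:\mathcal X_p\to\mathbb R^n$ that is continuous on the sequences supported in each window. It is *invariant* if it takes equal values on translates. It is *complete* if $\Phi(x)=\Phi(x')$ holds exactly when $x$ and $x'$ are translates. Let $n(p)$ be the least number of features of a complete extractor.

We use the same terms for maps on subsets of $\mathcal X_p$. A continuous invariant map on $\mathcal X_{p,d}$ extends uniquely to an invariant extractor, so the input length $d$ plays no role in $n(p)$.

For a filter $\vec w$ supported on $\{0,\dots,s\}$, the zero-padded convolution is $(\vec w*x)_i=\sum_kw_{i-k}x_k$. An *eDCNN with global pooling* has the form

$$h^0=x,\qquad h^\ell_\alpha=\sigma\Big(\sum_{\alpha'}\vec w^{\,\ell}_{\alpha\alpha'}*h^{\ell-1}_{\alpha'}\Big),\qquad \Phi(x)=W\sum_{i\in\mathbb Z}h^L(i).\tag{1}$$

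Here $\alpha,\alpha'$ index channels, $h^L(i)$ is the vector of channel values at site $i$, and $W$ is a matrix with $n$ rows. Every map (1) is an invariant extractor. We allow several channels because globally pooling one channel yields only one number.

Complete invariants of cyclic translation, with Lipschitz bounds and linearly many features, were constructed in [5]. The closest general result is due to Dym and Gortler [6]. On a semialgebraic set of dimension $D$, they show that $2D+1$ generic members of a strongly separating family of invariants separate all orbits. After wrapping $\mathcal X_p$ on a cycle of length $2p$, this applies to the max filters of [7]. Together with invariance of domain, it gives

$$p\le n(p)\le 2p+1.\tag{2}$$

Short patterns at unknown locations also arise in multi-target detection, where they are recovered from autocorrelations [9]. For pooling over permutations, lower bounds on the number of features were obtained by the Borsuk–Ulam theorem in [10], [11]. We know of no earlier work that determines $n(p)$.

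## 3 The Cost of Pooling without Location

Our first main result applies to every architecture.

**Theorem 1.** *Let $p\ge3$ and $n\le p+1$. Let $\Phi$ be an invariant extractor with $n$ features on $\{x\in\mathcal X_p:\|x\|_\infty\le1\}$. Then this set contains $x,x'$ such that*

$$\Phi(x)=\Phi(x')\qquad\text{and}\qquad D_\infty(x,x')\ge\tfrac17 .$$

The idea is as follows. A complete extractor with $p+1$ features maps one window onto a hypersurface. A Borsuk–Ulam argument, in the spirit of the van Kampen–Flores theorem [13], shows that the two neighbouring windows branch off on opposite sides of it. But a plateau can crawl continuously to its own translate, which closes up to a loop in feature space. This loop would cross the hypersurface an odd number of times, which is impossible.

Networks with biases are often only approximately invariant. The next result needs no invariance at all.

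**Corollary 1.** *Let $3\le p\le d$ and $\mathcal K=\mathcal X_{p,d}\cap[-1,1]^d$. Let $\Phi:\mathcal K\to\mathbb R^{p+1}$ be continuous, and let $\delta$ be the largest value of $\|\Phi(x)-\Phi(x')\|$ over pairs of translates in $\mathcal K$, in any fixed norm. Then some $x,x'\in\mathcal K$ satisfy $D_\infty(x,x')\ge1/7$ and $\|\Phi(x)-\Phi(x')\|\le2\delta$.*

We next explain why standard constructions stay near the upper end of (2). The observation is close in spirit to the non-differentiability of bi-Lipschitz invariants [8].

**Proposition 1.** *Suppose that a complete extractor agrees, near $e_0$, with an affine function of $(x_i)_{|i|\le p-1}$. Then it has at least $2p-1$ features.*

This covers one convolutional layer followed by global max-pooling, whenever each filter has a unique largest tap and that tap is positive. It also covers any ReLU network with no pre-activation equal to zero at $e_0$. To go below $2p-1$, the kinks of the network have to be placed deliberately.

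## 4 The Power of eDCNNs in Complete Feature Extraction

We now construct a matching extractor. For $x\ne0$, define its mass and centroid by

$$\mu=\|x\|_1,\qquad c=\frac1\mu\sum_i i\,|x_i|.$$

For $r\in\mathbb N$, define a signed folding $P_r$ with values in $\mathbb R^r$, and a signed rotation $R$ of $\mathbb R^r$, by

$$(P_rx)_a=\sum_{m\in\mathbb Z}(-1)^{(r-1)m}x_{a+mr},\qquad R(v_1,\dots,v_r)=\big(v_2,\dots,v_r,(-1)^{r-1}v_1\big).$$

Then $P_rT^{-1}=RP_r$, so translating the input rotates its folding. The sign makes $\det R=1$, which allows the rotation to be undone continuously. We undo it by

$$\Psi_{\mu,c}(v)=\sum_{j\in\mathbb Z}\pi_{2\mu\Lambda(c-j)}\big(R^jv\big).\tag{3}$$

Only the integers with $|c-j|<1$ contribute. Blending several alignments to restore continuity is the idea of weighted frames [12]. Here the blending uses truncation instead of multiplication, so a ReLU network can perform it exactly. It also loses no information.

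**Lemma 1.** *For $\mu>0$ and $c\in\mathbb R$, we have $\Psi_{\mu,c+1}(R^{-1}v)=\Psi_{\mu,c}(v)$. If $\|v\|_\infty\le\mu$ and $\|v'\|_\infty\le\mu$, then*

$$\|v-v'\|_1\le r\,\|\Psi_{\mu,c}(v)-\Psi_{\mu,c}(v')\|_1 .$$

Two more features record the mass and the fractional part of the centroid. Put

$$\gamma_1(c)=1-4\operatorname{dist}(c,\mathbb Z),\qquad\gamma_2(c)=\gamma_1(c-\tfrac14).$$

The curve $\gamma=(\gamma_1,\gamma_2)$ runs once around the unit circle of the $\ell^1$ norm in each period. Define $\Phi^*(0)=0$ and

$$\Phi^*(x)=\Big(\tfrac1p\Psi_{\mu,c}(P_px),\ \mu\gamma(c)\Big)\in\mathbb R^{p+2}.\tag{4}$$

The following theorem is our second main result.

**Theorem 2.** *Let $p\ge3$ and $s\ge1$. On $\mathcal X_p$, the map $\Phi^*$ is an eDCNN with global pooling, of depth $\lceil(2p-2)/s\rceil+3$ and with at most $4p$ channels. For all $x,x'\in\mathcal X_p$,*

$$\frac{1}{13p^2}\,D_1(x,x')\le\|\Phi^*(x)-\Phi^*(x')\|_1\le26p\,D_1(x,x').\tag{5}$$

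Theorems 1 and 2 close the gap in (2).

**Corollary 2.** *We have $n(1)=1$, $n(2)=3$, and $n(p)=p+2$ for every $p\ge3$.*

The same count holds for the one-channel networks of [1]. By [1, Theorem 2], which follows [3], every fully connected ReLU feature map on a cube is reproduced by a one-channel eDCNN whose pooling offsets are all zero. On $\mathcal X_{p,d}\cap[-1,1]^d$, the map $\Phi^*$ plus a large constant is such a feature map. Hence fixed offsets can replace the moving offset of [1], with $p+2$ features and no fewer.

## 5 Feature Extraction for Nonnegative Signals and Images

The localized patterns in the simulations of [1] are nonnegative, as pixel intensities are. Let $\mathcal X_p^+$ be the set of nonnegative elements of $\mathcal X_p$. For these data the count depends on parity.

**Theorem 3.** *Let $p\ge3$. The least number of features of a complete extractor on $\mathcal X_p^+$ is $p$ if $p$ is even, and $p+1$ if $p$ is odd. It is attained by an eDCNN with global pooling, of depth $\lceil(2p-2)/s\rceil+4$ and with at most $4p$ channels.*

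The parity has a classical source. Taking partial sums modulo one identifies nonnegative patterns of unit mass, up to translation, with unordered $(p-1)$-tuples on a circle. Morton [14] proved that these tuples form a disc bundle over the circle, which is orientable exactly when $p$ is even. The topology behind Theorem 3 is therefore his. We give a direct proof that also supplies the network.

Now consider arrays on $\mathbb Z^k$ with values in $\mathbb R^C$, supported in some translate of a box of size $p_1\times\dots\times p_k$. Such an array has $N=Cp_1\cdots p_k$ entries. Definition 1 applies with boxes in place of windows.

**Theorem 4.** *If $p_1\ge3$, the least number $n$ of features of a complete extractor for these arrays satisfies*

$$N+2\le n\le N+k+1 .$$

*The lower bound holds with the gap $1/7$ of Theorem 1.*

Thus multi-channel signals need exactly $N+2$ features. Images need $N+2$ or $N+3$, against the $2N+1$ given by [6].

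## 6 Performance of Invariant Features in Learning

We use the least-squares framework of [15]. Samples $(x_i,y_i)_{i=1}^m$ are drawn independently from a distribution $\rho$ on $\mathcal K\times\mathbb R$ with $\int y^2d\rho<\infty$, where $\mathcal K=\mathcal X_{p,d}\cap[-1,1]^d$. The excess risk of $f$ is $\|f-f_\rho\|^2_{L^2(\rho_X)}$, where $f_\rho$ is the regression function.

An estimator is *strongly universally consistent* if its excess risk tends to zero almost surely for every distribution with finite second moment of $y$. Examples are given in [15], and for eDCNNs in [4].

**Theorem 5.** *Let $3\le p\le d$.*

*(a) Let $h_m$ be a strongly universally consistent estimator on $\mathbb R^{p+2}$, trained on $(\Phi^*(x_i),y_i)_{i=1}^m$. Then $h_m\circ\Phi^*$ is invariant. Its excess risk tends to zero almost surely whenever $f_\rho$ is invariant.*

*(b) Let $\Phi$ be any invariant extractor with at most $p+1$ features. There is a noiseless $\rho$, with $f_\rho$ invariant and $1$-Lipschitz for $D_\infty$, such that every function $h\circ\Phi$ has excess risk at least $1/196$.*

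Part (b) concerns an extractor fixed before the task is known. It says that neither more data nor a larger second stage can make up for the missing feature.

## 7 Conclusion

We determined the cost of removing the location input from the pooling scheme of [1]. For patterns of length $p\ge3$ it is exactly two extra features. For nonnegative patterns it is zero or one, according to parity. Explicit zero-padded networks attain these numbers, and no continuous extractor does better. We have not decided between $N+2$ and $N+3$ for images, and we do not claim that the constants in (5) are optimal.

## Appendix: Proofs

Besides invariance of domain, we use the following standard properties of the Brouwer degree at the value $0$; see [16].

- It is unchanged by homotopies without zeros on the boundary, and by shrinking the domain to an open set containing all zeros.
- A homeomorphic change of variables on a connected domain multiplies it by the orientation sign.
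- An odd map on a symmetric bounded open neighbourhood of the origin, with no zeros on the boundary, has odd degree (Borsuk's theorem).
- A locally injective continuous map from a connected open subset of $\mathbb R^n$ to $\mathbb R^n$ has the same local degree, $1$ or $-1$, at every point.

**Proof of Theorem 1.** By appending zero features, assume $n=p+1$. Put $\epsilon=1/6$ and rescale, so that $\Phi$ is defined for $\|x\|_\infty\le1+\epsilon$. Since $\epsilon/(1+\epsilon)=1/7$, it suffices to derive a contradiction from the assumption

$$D_\infty(u,u')\ge\epsilon\ \Longrightarrow\ \Phi(u)\ne\Phi(u').\tag{6}$$

Identify $\mathbb R^p$ with the sequences supported in $\{1,\dots,p\}$. Define

$$\beta=e_2+\dots+e_{p-1},\qquad e=e_1+e_p,\qquad q(t)=\min\{1,\sigma(1-t)\},$$

and $Q_t=\operatorname{diag}(q(t),1,\dots,1,q(-t))$. For $|t|\le2$ and $y\in\mathbb R^p$, set

$$x(t,y)=\beta+Q_ty+\sigma(t-1)e_{p+1}+\sigma(-t-1)e_0 .$$

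This sequence is supported in $\{0,\dots,p-1\}$ for $t\le-1$, in $\{1,\dots,p\}$ for $|t|\le1$, and in $\{2,\dots,p+1\}$ for $t\ge1$. Hence it lies in $\mathcal X_p$, and its composition with $\Phi$ is continuous.

*Step 1: perturbations of a plateau cannot be realigned.* Let $b\in\mathbb R^p$ have $b_2=1$. For $j\ge1$ we have $b_{2-2j}=0$, so

$$(b_2-b_{2-j})+(b_{2-j}-b_{2-2j})=1.$$

Thus $\|b-T^jb\|_\infty\ge1/2$ for $j\ge1$, and by symmetry for all $j\ne0$. If $u$ and $u'$ are both within $\epsilon$ of $b$ in the sup norm, then $\|u-T^ju'\|_\infty\ge1/2-2\epsilon=\epsilon$ for $j\ne0$. By (6), such a pair has different features as soon as $\|u-u'\|_\infty\ge\epsilon$.

*Step 2: an odd local degree.* On $K=[-1-\epsilon,1+\epsilon]\times[-\epsilon,\epsilon]^p$, consider the odd map

$$H(t,y)=\Phi(x(t,y))-\Phi(x(-t,-y)).$$

We deform $H$ through maps $\Phi(u)-\Phi(u')$ in three consecutive stages.

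| Stage | $u$ | $u'$ | $\lambda$ | $u-u'$ on $\{1,\dots,p\}$ |
|---|---|---|---|---|
| 1 | $x(t,y)$ | $x(-\lambda t,-y)$ | $1\to0$ | $(Q_t+Q_{-\lambda t})y$ |
| 2 | $x(t,\lambda y)$ | $x(0,-y)$ | $1\to0$ | $(\lambda Q_t+I)y$ |
| 3 | $x(t,\lambda e)$ | $x(0,\lambda Q_te-y)$ | $0\to1$ | $y$ |

Both $u$ and $u'$ are within $\epsilon$ of $b=\beta$ in stages 1 and 2, and of $b=\beta+\lambda Q_te$ in stage 3. Since $p\ge3$, we have $b_2=1$ in each case. In particular, all these sequences lie in the domain of $\Phi$.

We check that $\|u-u'\|_\infty\ge\epsilon$ on $\partial K$.

- Suppose $\|y\|_\infty=\epsilon$. Because $q=1$ on $(-\infty,0]$, the diagonal matrices multiplying $y$ in the last column have diagonal entries at least $1$. The claim follows.
- Suppose $t=1+\epsilon$. Then $u_{p+1}=\epsilon$ and $u'_{p+1}=0$.
- Suppose $t=-1-\epsilon$. Then $u_0=\epsilon$ and $u'_0=0$.

By Step 1, the homotopy has no zeros on $\partial K$. By Borsuk's theorem, its final map

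$$H_1(t,y)=\Phi(x(t,e))-\Phi(\beta+Q_te-y)$$

has odd degree on $K$.

*Step 3: a global degree equal to zero.* Put $a(t)=x(t,e)$ for $|t|\le2$. The definition gives $a(t+2)=Ta(t)$ for $-2\le t\le0$, and we use this identity to extend $a$ to $\mathbb R$. Thus $a(t)$ is a plateau that alternately grows a unit entry at its right end and erases its leftmost entry.

We have $a(t)_p=1$ on $[0,2]$ and $a(t)_1=1$ on $[-2,0]$. Translating these identities, and using the formula for $a(t)$ when $|t|\le2$, we obtain

$$|t|\ge1+\epsilon\ \Longrightarrow\ a(t)\text{ has an entry at least }\epsilon\text{ outside }\{1,\dots,p\}.\tag{7}$$

Let $\Omega=(\mathbb R/2\mathbb Z)\times[-1-\epsilon,1+\epsilon]^p$, which we regard as a solid ring in $\mathbb R^{p+1}$. By invariance, the maps

$$F_\lambda(t,z)=\Phi(\lambda a(t))-\Phi(z),\qquad0\le\lambda\le1,$$

are well defined on $\Omega$. On $\partial\Omega$ we have $\|z\|_\infty=1+\epsilon$, while $\|\lambda a(t)\|_\infty\le1$. By (6), $F_\lambda$ has no zeros there.

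The map $F_0$ is unchanged by the orientation-reversing substitution $t\mapsto-t$, so its degree is zero. Hence $\deg F_1=0$.

*Step 4: the two degrees agree up to sign.* Define $\iota:K\to\Omega$ by

$$\iota(t,y)=(t\bmod2,\ \beta+Q_te-y),$$

so that $F_1\circ\iota=H_1$.

The map $\iota$ is injective. This is clear for fixed $t$. If $(t,y)$ and $(t+2,y')$ both lie in $K$, the first entries of their second components are $1-y_1\ge5/6$ and $q(t+2)-y_1'\le1/3$. Hence $\iota$ maps the interior of $K$ homeomorphically onto an open subset of the interior of $\Omega$.

This subset contains every zero of $F_1$. Indeed, if $F_1(t,z)=0$, then (6) and $a(t+2j)=T^ja(t)$ give a representative $t\in\mathbb R$ with $\|a(t)-z\|_\infty<\epsilon$. By (7), $|t|<1+\epsilon$. Restricting to $\{1,\dots,p\}$ gives $\|\beta+Q_te-z\|_\infty<\epsilon$, as required.

Therefore $\deg F_1=\pm\deg H_1$ is odd, contradicting Step 3. This completes the proof of Theorem 1. ∎

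**Proof of Corollary 1.** Fix $\eta>0$. By compactness, there is $\theta>0$ such that $D_\infty(x,x')<\theta$ implies $\|\Phi(x)-\Phi(x')\|<\delta+\eta$ on $\mathcal K$.

Choose finitely many $x^l\in\mathcal K$ whose open $D_\infty$-balls of radius $\theta$ cover $\mathcal K$. Put $\omega_l(x)=\sigma(\theta-D_\infty(x,x^l))$ and

$$\tilde\Phi(x)=\frac{\sum_l\omega_l(x)\Phi(x^l)}{\sum_l\omega_l(x)}.$$

This map is continuous, invariant, and within $\delta+\eta$ of $\Phi$. Applying Theorem 1 to it gives $x,x'\in\mathcal K$ with $D_\infty(x,x')\ge1/7$ and $\|\Phi(x)-\Phi(x')\|\le2\delta+2\eta$. Let $\eta\to0$ and pass to a convergent subsequence. ∎

**Proof of Proposition 1.** With fewer than $2p-1$ features, the linear part of the affine function has a kernel vector $u\ne0$. Write $u=u'-u''$, with $u'$ supported in $\{1-p,\dots,0\}$ and $u''$ in $\{1,\dots,p-1\}$.

For small $\eta>0$, the distinct sequences $e_0+\eta u'$ and $e_0+\eta u''$ lie in $\mathcal X_p$ and have equal features. They are not translates, since each has its unique largest entry at $0$. ∎

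**Proof of Lemma 1.** The first identity follows by shifting the index in (3).

For the second, let $j$ be an integer nearest to $c$, and put $u=R^jv$ and $u'=R^jv'$. Since $2\mu\Lambda(c-j)\ge\mu$, the $j$-th term of (3) is not truncated. Truncation commutes with signed permutations. Hence

$$\Psi_{\mu,c}(v)=u+B\pi_Mu,$$

where $B\in\{R,R^{-1}\}$ and $M\ge0$ depend only on $\mu$ and $c$. As $\pi_M$ is nondecreasing and $1$-Lipschitz,

$$\Psi_{\mu,c}(v)-\Psi_{\mu,c}(v')=(I+B\Theta)(u-u')$$

for a diagonal matrix $\Theta$ with entries in $[0,1]$.

The matrix $B\Theta$ is a weighted cycle of length $r$, so $(B\Theta)^r=(-1)^{r-1}(\det\Theta)I$. Consequently,

$$(I+B\Theta)\sum_{m=0}^{r-1}(-B\Theta)^m=(1+\det\Theta)I .$$

Thus $I+B\Theta$ has an inverse of $\ell^1$ operator norm at most $r$. Since $\|u-u'\|_1=\|v-v'\|_1$, the lemma follows. ∎

**Proof of Theorem 2.** Write $P=P_p$.

*Step 1: the network.* Put $\nu=\sum_ii|x_i|$, which equals $\mu c$ for $x\ne0$. Define

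$$g=\sigma(\mu-|\nu|),\qquad g_1=\sigma\big(\tfrac\mu2-|\nu|\big),\qquad g_2=\sigma\big(\tfrac\mu2-|\nu-\tfrac\mu4|\big),$$

$$\phi(x)=\Big(\tfrac1p\pi_{2g}(Px),\ 4g_1-g,\ 4g_2-g\Big).$$

We have $\sum_j\Lambda(c-j)=1$ and $\sum_j\sigma(\frac12-|c-j|)=\frac12-\operatorname{dist}(c,\mathbb Z)$. Together with $PT^{-j}=R^jP$, these identities give

$$\Phi^*(x)=\sum_{j\in\mathbb Z}\phi(T^{-j}x).\tag{8}$$

Note that $\phi(x)=0$ if $x=0$ or $|c|\ge1$.

On $\mathcal X_p$, the value $\phi(x)$ is unchanged when $x$ is restricted to $|i|\le p-1$. Indeed, if the restriction changes $x$, then $x$ is supported in $i\ge1$ or in $i\le-1$. In that case $\phi$ vanishes on both $x$ and its restriction.

The first $\lceil(2p-2)/s\rceil$ layers use only shifts and signs. They produce at site $i$ the $4p-2$ values $\sigma(\pm x_{i-l})$, $0\le l\le2p-2$. Three pointwise layers then evaluate $\phi$ on these entries, centred at $j=i-p+1$:

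1. The first computes $\mu$, $\sigma(\pm\nu)$, $\sigma(\pm(\nu-\mu/4))$ and $\sigma(\pm Px)$.
2. The second computes $g,g_1,g_2$ and copies $\sigma(\pm Px)$.
3. The third computes $\sigma(Px\pm2g)$ and copies $g,g_1,g_2$.

These layers have at most $2p+5\le4p$ channels. Since $\pi_Mt=\sigma(t+M)-\sigma(t-M)-M$, the vector $\phi$ is linear in the last layer. By (8), $\Phi^*$ has the form (1). In particular, it is invariant.

*Step 2: the upper bound.* Consider the sequences supported in a window $J$. Terms of (8) with $j\notin J$ vanish on them.

For $j\in J$, the values of $g,g_1,g_2$ at $T^{-j}x$ are $p$-Lipschitz in $x$ for the $\ell^1$ norm. So the $j$-th term has Lipschitz constant at most $(1+2p^2)/p+10p\le13p$. The terms are piecewise linear, and at most two are nonzero at any point. Hence $\Phi^*$ is $26p$-Lipschitz on this window.

Now let $x,x'$ be supported in windows $J,J'$. The restriction $x''$ of $x'$ to $J$ is supported in both windows, and

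$$\|x-x''\|_1+\|x''-x'\|_1=\|x-x'\|_1.$$

Applying the Lipschitz bound twice and minimizing over translates gives the upper bound in (5).

*Step 3: recovering the folding.* Let $\eta=\|\Phi^*(x)-\Phi^*(x')\|_1=\eta_1+\eta_2$, where $\eta_2$ is the contribution of the last two features. Primed symbols refer to $x'$, and we may assume $\mu\ge\mu'$. If $x'=0$, then $\|x\|_1=\eta_2$ and we are done. Otherwise, translate $x'$ so that $|c-c'|\le1/2$.

Since $\|\gamma\|_1\equiv1$, we have $\mu-\mu'\le\eta_2$. The curve $\gamma$ traverses a square at $\ell^1$ speed $8$, and each chord is at least half as long as the shorter arc it subtends. Hence

$$4\mu|c-c'|\le\mu\|\gamma(c)-\gamma(c')\|_1\le\eta_2+(\mu-\mu')\le2\eta_2.\tag{9}$$

It follows that

$$\sum_j|\mu\Lambda(c-j)-\mu'\Lambda(c'-j)|\le2\mu|c-c'|+(\mu-\mu')\le2\eta_2 .$$

Using $|\pi_Mt-\pi_{M'}t|\le|M-M'|$, we get

$$\|\Psi_{\mu,c}(Px')-\Psi_{\mu',c'}(Px')\|_1\le4p\eta_2.$$

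Both $Px$ and $Px'$ have sup norm at most $\mu$. Lemma 1 therefore yields

$$\Delta:=\|Px-Px'\|_1\le p\,(p\eta_1+4p\eta_2)\le4p^2\eta .$$

*Step 4: unfolding.* Let $J,J'$ be windows supporting $x,x'$, and let $\tau:J\to J'$ be the bijection that preserves residues modulo $p$. The nonzero differences $\tau(i)-i$ are multiples of $p$ and all have the same sign. Moreover,

$$\Delta=\sum_{i\in J}|x_i\mp x'_{\tau(i)}|,$$

where the sign is minus whenever $\tau(i)=i$. Put $E=\sum_{\tau(i)\ne i}|x'_{\tau(i)}|$. Then $\|x-x'\|_1\le\Delta+2E$.

Since $\sum_i(i-c)|x_i|=0$, we have

$$\mu'(c'-c)=\sum_{i\in J}(\tau(i)-i)\,|x'_{\tau(i)}|+\sum_{i\in J}(i-c)\big(|x'_{\tau(i)}|-|x_i|\big).\tag{10}$$

The first sum has absolute value at least $pE$, and the second at most $p\Delta$. By (9), $pE\le\eta/2+p\Delta$. Therefore

$$\|x-x'\|_1\le3\Delta+\eta/p\le13p^2\eta .$$

This completes the proof of Theorem 2. ∎

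**Proof of Corollary 2.** The case $p\ge3$ follows from Theorems 1 and 2. For $p=1$, use the sum of the entries.

For $p=2$, assign to the pattern $(x_1,x_2)$ the features

$$x_1+x_2,\qquad|x_1+x_2|-|x_1-x_2|,\qquad\pi_{\min\{|x_1|,|x_2|\}}(x_1-x_2).$$

They agree on $(y,0)$ and $(0,y)$, so they define an invariant extractor. The first two determine the unordered pair of entries. The third determines their order when both are nonzero. Hence the extractor is complete.

Conversely, suppose that a complete extractor has two features. It is injective on a small disc around $e_1$ in the window $\{1,2\}$. By invariance of domain, the image of this disc contains $\Phi(e_1+\eta e_0)$ for small $\eta>0$. But $e_1+\eta e_0$ is not a translate of any point of the disc, a contradiction. ∎

**Proof of Theorem 3.** *Lower bound.* A complete extractor is injective on $(0,\infty)^p$, so it has at least $p$ features. Suppose it has exactly $p$. On the connected open set $O=\mathbb R\times(0,\infty)^{p-1}$, define

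$$\chi(y)=\sigma(y_1)e_1+\sum_{i=2}^py_ie_i+\sigma(-y_1)e_{p+1}\in\mathcal X_p^+ .$$

Let $Sy=(-y_p,y_1,\dots,y_{p-1})$. Comparing supports shows that two distinct points of $O$ give translates exactly when they are $y$ and $Sy$ for some $y\in(0,\infty)^p$.

The points $y$ and $Sy$ cannot both approach one point of $O$. That point would be fixed by $S$, whereas $S^p=-I$. Hence $\Phi\circ\chi$ is locally injective, and its local degree is a constant $\pm1$.

Since $\Phi\circ\chi\circ S=\Phi\circ\chi$ on $(0,\infty)^p$, we must have $\det S=1$. But $\det S=(-1)^p$, so $p$ is even.

*Upper bound.* Let $r=p-2$ for even $p$, and $r=p-1$ for odd $p$. For $0\ne x\in\mathcal X_p^+$, define

$$G_j=\min\Big\{\sum_{i<j}(j-i)x_i,\ \sum_{i>j}(i-j)x_i\Big\}=\sum_i\sigma(j-i)x_i-\sigma(j\mu-\nu).$$

Taking second differences gives

$$x_j=G_{j+1}-2G_j+G_{j-1}+\mu\Lambda(c-j).\tag{11}$$

We have $0\le G_j\le p\mu$. Also, $G_j>0$ exactly when $j$ lies strictly between the two extreme points of the support of $x$. So $G$ is supported on at most $p-2\le r$ consecutive integers. If $G\ne0$, then $c$ also lies strictly between these extreme points, so the support of $G$ lies in $(c-r,c+r)$.

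This interval contains at most two integers from each residue class modulo $r$, and $G$ is nonzero on at most one of them. As $r$ is even, the two enter $P_rG$ with opposite signs. Since $G\ge0$, it follows that $P_rG$ and $c$ determine $G$.

Set $\Phi^+(0)=0$ and

$$\Phi^+(x)=\big(\Psi_{\mu,c}(P_rG/p),\ \mu\gamma(c)\big)\in\mathbb R^{r+2}.$$

This map is invariant by Lemma 1. Two nonzero signals with equal features have the same $\mu$ and, after a translation, the same $c$. Since $\|P_rG/p\|_\infty\le\mu$, Lemma 1 shows that they have the same $P_rG$. Hence they have the same $G$, and they coincide by (11). So $\Phi^+$ is complete.

Step 1 of the proof of Theorem 2 applies with $\pi_{2g}(P_rG/p)$ as the first block of $\phi$. One extra pointwise layer is needed, placed before the other three. It computes $\mu$, $\sigma(\pm\nu)$, and the two nonnegative terms in the second formula for $G_j$, for $|j|\le p-2$. It has $4p-3$ channels. ∎

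**Proof of Theorem 4.** *Lower bound.* View an array as a sequence of slices along the first axis, each with $N/p_1$ entries. Repeat the proof of Theorem 1 with $p=p_1$ and $y,z\in\mathbb R^N$. Replace $e_i$ by the all-ones slice at position $i$, and let $Q_t$ scale the first and last slices.

Only translations with a nonzero component along another axis need a new argument. Each of the arrays $b$ and $a(t)$ contains an all-ones slice, and such a translation moves an entry of that slice outside the cross-section of the box. The translate is therefore at distance at least $1$ from every array supported in the box. So Steps 1 and 4 remain valid, and $N+1$ features do not suffice.

*Upper bound.* Define $\mu$ and $c\in\mathbb R^k$ as before, summing absolute values over channels. Let $P$ fold each axis $l$ by $P_{p_l}$, and let $\Psi^{(l)}$ apply (3) along axis $l$. For $x\ne0$, put

$$U=\Psi^{(k)}_{2^{k-1}\mu,\,c_k}\circ\dots\circ\Psi^{(1)}_{\mu,\,c_1}(Px).$$

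Each factor commutes with the signed rotations of all axes, and at most doubles the sup norm. By Lemma 1, $U$ is invariant, and $(U,\mu,c)$ determines $Px$. Taking $v'=0$ in that lemma also gives $\mu=\|Px\|_1\le N\|U\|_1$.

Define

$$\varrho_1=\mu,\qquad\varrho_{l+1}=\varrho_l\gamma_2(c_l)+2^lN\|U\|_1\quad(1\le l\le k).$$

By induction, $0<\varrho_l\le(2^l-1)N\|U\|_1$. Take as features

$$U,\qquad\varrho_1\gamma_1(c_1),\ \dots,\ \varrho_k\gamma_1(c_k),\qquad\varrho_{k+1},$$

and assign zero to $x=0$. These $N+k+1$ features are invariant. They are continuous away from $0$ and bounded by a multiple of $\mu$, hence continuous everywhere. Also, $U=0$ only for $x=0$.

Given the features and $\varrho_{l+1}$, we know the vector $\varrho_l\gamma(c_l)$, hence $\varrho_l$ and $c_l$ modulo $1$. Descending from $l=k$, we recover $\mu$ and $c$ modulo $\mathbb Z^k$. Thus two nonzero arrays with equal features have, after a translation, the same $c$ and the same folding.

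Let $\tau$ be the residue-preserving bijection between their boxes, and apply (10) along each axis. The left side and the second sum vanish, and the terms of the first sum have one sign. So $\tau$ moves no nonzero entry, and the arrays coincide. ∎

**Proof of Theorem 5.** (a) Invariance is inherited from $\Phi^*$. Consider the elements of $\mathcal K$ that are zero, or are supported in $\{1,\dots,p\}$ with $x_1\ne0$. They form a countable union of compact sets and contain exactly one member of each translation class. By (5), $\Phi^*$ is injective on this set, so its inverse there is Borel.

An invariant $f_\rho$ therefore equals $h\circ\Phi^*$ for a Borel function $h$. This $h$ is the regression function of the pair $(\Phi^*(x),y)$. The excess risk of $h_m\circ\Phi^*$ under $\rho$ equals that of $h_m$ under the law of this pair, and so tends to zero almost surely.

(b) Take $x,x'$ from Theorem 1, translated into $\mathcal K$, and put $f=D_\infty(\cdot,x)$. Let $\rho$ give mass $1/2$ to each of $(x,0)$ and $(x',f(x'))$. Any function $h\circ\Phi$ takes the same value at $x$ and $x'$. Its excess risk is thus at least $f(x')^2/4\ge1/196$. This completes the proof of Theorem 5. ∎
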